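\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Rank}{Rank}
\newcommand{\nrm}[1]{\Vert #1\Vert_F}
\newcommand{\bA}{\bm{A}}
\newcommand{\bB}{\bm{B}}
\newcommand{\bD}{\bm{D}}
\newcommand{\bE}{\bm{E}}
\newcommand{\bM}{\bm{M}}
\newcommand{\bR}{\bm{R}}
\newcommand{\bS}{\bm{S}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\Xs}{\bm{X}^\star}
\newcommand{\Ys}{\bm{Y}^\star}
\newcommand{\Dt}{\tilde{\bm{D}}}
\newcommand{\Id}{\mathbb{I}}

\title{Sparse Plus Low Rank Decomposition With a Fixed Pattern:\\
A Short Convergence Proof and a Corrected Rate}
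\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study alternating minimization for regularized sparse plus low-rank
decomposition when the support of the sparse matrix is prescribed. The main
theorem of Bertsimas, Cory-Wright and Johnson asserts that, given enough
regularization and a singular value gap, this method converges linearly to the
unique global optimum. We give a one-page proof of this assertion, under the
same hypotheses and from every starting point, whose only outside ingredient is
the Eckart--Young theorem. The original theorem also names a factor by which
the optimality gap shrinks at each step. We show that this factor is false in
both cases of the theorem, so that part of the statement cannot be proved as
printed. Our proof supplies an explicit replacement, which is within a factor
of four of the best possible.
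\end{abstract}

\noindent\textbf{Keywords:} Sparsity; Rank; Alternating Minimization; Linear
Convergence; Eckart--Young Theorem

\section{Introduction}

\textit{Sparse Plus Low Rank} (SLR) decomposition seeks to explain a data
matrix $\bD\in\mathbb{R}^{n\times n}$ by a low-rank signal $\bX$ and a sparse
corruption $\bY$. \citet{BCJ} attack a regularized version of this problem by
branching on the support of $\bY$. Once a pattern $\bS\in\{0,1\}^{n\times n}$
has been chosen, what remains is
\begin{equation}\label{opt:main}
\min_{\bX\in\mathcal{V},\,\bY\in\mathcal{W}}\
f(\bX,\bY):=\nrm{\bD-\bX-\bY}^2+\lambda\nrm{\bX}^2+\mu\nrm{\bY}^2,
\end{equation}
where $\lambda,\mu>0$, $1\le k_0\le n$,
$\mathcal{V}=\{\bX:\Rank(\bX)\le k_0\}$ and
$\mathcal{W}=\{\bY:\bY=\bS\circ\bY\}$. Their alternating minimization (AM)
algorithm starts from a matrix $\bX_0$, by default $\bm{0}$, and computes
\begin{equation}\label{eq:AM}
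\bY_t=\argmin_{\bY\in\mathcal{W}}f(\bX_{t-1},\bY),\qquad
\bX_t\in\argmin_{\bX\in\mathcal{V}}f(\bX,\bY_t),\qquad t=1,2,\dots
\end{equation}

The main theorem of \citet[Section 3.3]{BCJ} concerns this sequence. Let
$(\Xs,\Ys)$ be optimal in \eqref{opt:main}, and set
\begin{equation}\label{eq:defs}
\Dt=\frac{\bD-\Ys}{1+\lambda},\qquad
\gamma=\frac{\sigma_{k_0+1}(\Dt)}{\sigma_{k_0}(\Dt)},\qquad
\Delta_t=f(\bX_t,\bY_t)-f(\Xs,\Ys).
\end{equation}
The hypotheses are that
\begin{equation}\label{eq:hyp}
\lambda+\frac{2\mu}{1+\mu}-1>0,\quad\text{and either }\ \Rank(\Xs)<k_0\
\text{ or }\
\gamma<\frac{1}{1+\lambda}\Big(\lambda+\frac{2\mu}{1+\mu}-1\Big).
\end{equation}
The conclusions are that the optimum is unique, that AM converges to it
linearly, and that
\begin{equation}\label{eq:printed}
\Delta_{t+1}\le r\,\Delta_t\quad\text{for all }t\ge1,\qquad\text{where }\
r=\frac{1}{(2\lambda+1)(1+\mu)+\mu}.
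\end{equation}

In this work, we derive the theorem from a single expansion of $f$ around
$(\Xs,\Ys)$. We depart from the printed statement in one respect: we prove
\eqref{eq:printed} with a different explicit constant. A change is unavoidable,
because \eqref{eq:printed} is false with the constant $r$.

\subsection{Contribution and Structure}

We make three contributions:
\begin{itemize}
\item First, in Section \ref{sec:AM}, we give a short proof that
\eqref{eq:hyp} implies uniqueness and global linear convergence. At every step,
the distance to $\Xs$ shrinks by the factor
$q=2/[(1+\lambda)(1+\mu)(1-\gamma)]<1$, and the optimality gap by $q^2$.
\item Second, in Section \ref{sec:rate}, we refute \eqref{eq:printed} under
each of the two alternatives in \eqref{eq:hyp}, using the default
initialization.
\item Third, in the same section, we show that the worst-case asymptotic rate
is $q^2/4$. Hence our constant can be improved by a factor of at most four.
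\end{itemize}
The proof of the main theorem does not depend on Section \ref{sec:rate} or on
the appendix.

\paragraph{Notation:} Matrices are written in bold. We use
$\langle\cdot,\cdot\rangle$ for the Frobenius inner product, $\circ$ for the
entrywise product, $\oplus$ for the block diagonal sum, $\Id$ for the identity
and $\bE$ for the all-ones matrix. The singular values of $\bM$ are
$\sigma_1(\bM)\ge\sigma_2(\bM)\ge\cdots$, with $\sigma_{n+1}(\bM)=0$, and
$\gamma_k(\bM)=\sigma_{k+1}(\bM)/\sigma_k(\bM)$. Here and in \eqref{eq:defs},
$0/0$ is read as $0$. A \emph{best rank-$k$ approximation} of $\bM$ is a
minimizer of $\nrm{\bM-\bX}$ subject to $\Rank(\bX)\le k$. Finally, we put
\[
\rho=\frac{1}{(1+\lambda)(1+\mu)},\qquad\text{so that}\qquad
q=\frac{2\rho}{1-\gamma}\quad\text{and}\quad r=\frac{\rho}{2-\rho}.
\]

\section{Literature Review}

In this section, we describe the original argument and then identify the
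earlier ideas on which ours is built.

\subsection{Fixed Points of Projected Gradient Descent}

\citet{BCJ} eliminate $\bY$ and identify AM with projected gradient descent on
the reduced objective. They compute the condition number $\kappa$ of that
objective and the spectral norm of its gradient at $\Xs$, and then call on a
theorem of \citet{HLB} to conclude that $\Xs$ is the only fixed point. That
theorem gives no rate. The constant $r=(\kappa-1)/(\kappa+1)$ is taken from the
theory of projected gradient descent over convex sets, which does not cover
$\mathcal{V}$. Our proof uses none of these steps.

\subsection{Singular Value Projection}

Comparing each new iterate with the optimum, as a competitor in the subproblem
that defines the iterate, is a standard device that we take from \citet{JMD}.
\citet[Theorem 3]{ZBL} extend their analysis to general objectives with
$\kappa<2$, and \citet{Zhang} reaches $\kappa<3$ by a longer argument. These two
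results assume that the gradient vanishes at the optimum, which for
\eqref{opt:main} means $\gamma=0$. In that case, the rate of \citet{ZBL} is
$q/(2-q)$, which exceeds $q^2$.

\subsection{Curvature of the Rank Constraint}

\citet{BH} measure the non-convexity of a set by local concavity coefficients,
compute them for the rank constraint, and deduce linear convergence of
projected gradient descent from a nearby starting point. \citet{HB} apply these
coefficients to alternating minimization, including SLR decomposition. Lemma
\ref{lem:EY} below is the inner product inequality of \citet{BH} for the rank
constraint, and is not new. We prove it by moving outward along a normal ray,
an idea from the theory of sets of positive reach \citep[Section 4.8]{Federer}.
\citet[Lemma 3.2]{Zhang} likewise applies the Eckart--Young theorem after
rescaling a normal component. What we add is the observation that one use of
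this inequality, at the optimum and in the original variables $(\bX,\bY)$,
yields uniqueness, convergence and the rate together.

\section{A Short Analysis of Alternating Minimization}\label{sec:AM}

In this section, we prove the main theorem. We solve the two subproblems in
Section \ref{ssec:sub}, establish an inequality for low-rank approximation in
Section \ref{ssec:lemma}, and conclude in Section \ref{ssec:main}. We rely on
the theorem of \citet{EY} in its usual form: \emph{the best rank-$k$
approximations of $\bM$ are exactly the matrices
$\sum_{i\le k}\sigma_i\bm{u}_i\bm{v}_i^T$, where
$\bM=\sum_i\sigma_i\bm{u}_i\bm{v}_i^T$ is a singular value decomposition (SVD)
with $\sigma_1\ge\sigma_2\ge\cdots$.}

\subsection{The Two Subproblems}\label{ssec:sub}

Completing the square in each block of $f$ gives the following two facts.

\paragraph{Sparse Subproblem:} For fixed $\bX$, the minimizer over
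$\mathcal{W}$ is $\bS\circ(\bD-\bX)/(1+\mu)$.

\paragraph{Low-Rank Subproblem:} For fixed $\bY$, the minimizers over
$\mathcal{V}$ are the best rank-$k_0$ approximations of
$(\bD-\bY)/(1+\lambda)$.

\medskip
We call a feasible pair a \emph{fixed point} if each of its blocks minimizes
$f$ given the other. Every optimal solution of \eqref{opt:main} is a fixed
point.

\subsection{An Inequality for Low-Rank Approximation}\label{ssec:lemma}

The next lemma is the only place where the geometry of the rank constraint
enters.

\begin{lemma}\label{lem:EY}
Let $\bZ$ be a best rank-$k$ approximation of $\bM$. If $\Rank(\bX)\le k$, then
\[
2\langle\bM-\bZ,\bX-\bZ\rangle\le\gamma_k(\bM)\,\nrm{\bX-\bZ}^2.
\]
\end{lemma}

\begin{proof}
Write $\bR=\bM-\bZ$ and $c=\gamma_k(\bM)$. If $c=0$, then $\bR=\bm{0}$ and we
are done. Otherwise, $\bZ+\bR/c$ arises from $\bM$ by dividing the discarded
singular values by $c$. They remain at most $\sigma_k(\bM)$, so $\bZ$ is also a
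best rank-$k$ approximation of $\bZ+\bR/c$. Thus
$\nrm{\bR/c}^2\le\nrm{\bR/c-(\bX-\bZ)}^2$, which expands to the claim.
\end{proof}

\subsection{Optimality for a Fixed Sparsity Pattern}\label{ssec:main}

We can now state the main theorem, with its rate corrected.

\begin{theorem}\label{thm:main}
Let $(\Xs,\Ys)$ be an optimal solution of \eqref{opt:main}, or merely a fixed
point, and define $\Dt$, $\gamma$ and $\Delta_t$ by \eqref{eq:defs}. Suppose
that $\gamma<1-2\rho$, so that $q=2\rho/(1-\gamma)<1$. Then $(\Xs,\Ys)$ is the
unique optimal solution of \eqref{opt:main}, and AM converges to it linearly
from every $\bX_0$, however ties are broken. Specifically, for all $t\ge1$,
\[
\frac1q\nrm{\bX_t-\Xs}\le(1+\mu)\nrm{\bY_t-\Ys}\le\nrm{\bX_{t-1}-\Xs}
\qquad\text{and}\qquad
\Delta_{t+1}\le q^2\Delta_t.
\]
\end{theorem}

The single hypothesis $\gamma<1-2\rho$ is equivalent to \eqref{eq:hyp}. Indeed,
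$\lambda+\frac{2\mu}{1+\mu}-1=(1+\lambda)(1-2\rho)$. Moreover, $\Xs$ is a best
rank-$k_0$ approximation of $\Dt$, so $\Rank(\Xs)<k_0$ forces $\Dt=\Xs$ and
$\gamma=0$.

\begin{remark}
We have $q^2\le r$ exactly when $4\rho(2-\rho)\le(1-\gamma)^2$. In this range,
Theorem \ref{thm:main} contains the printed bound \eqref{eq:printed}. For fixed
$\gamma$ and $\rho\to0$, it improves the rate from order $\rho$ to order
$\rho^2$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write a feasible pair as $(\bX,\bY)=(\Xs+\bA,\Ys+\bB)$, and let
$\Delta=f(\bX,\bY)-f(\Xs,\Ys)$. Expand the quadratic $f$. The term linear in
$\bB$ vanishes, since $\Ys$ minimizes $f(\Xs,\cdot)$ over the subspace
$\mathcal{W}$, and we are left with
\[
\Delta=(1+\lambda)\big(\nrm{\bA}^2-2\langle\Dt-\Xs,\bA\rangle\big)
+2\langle\bA,\bB\rangle+(1+\mu)\nrm{\bB}^2.
\]
Put $a=\nrm{\bA}$ and $b=(1+\mu)\nrm{\bB}$. By Lemma \ref{lem:EY}, the first
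term is at least $(1+\lambda)(1-\gamma)a^2$. With the Cauchy--Schwarz
inequality for the second term, this gives
\begin{equation}\label{eq:key}
(1+\mu)\Delta\ \ge\ \frac2q\,a^2-2ab+b^2
\ =\ \Big(\frac2q-1\Big)a^2+(b-a)^2,
\end{equation}
with equality when $a=0$. The right-hand side is positive unless $a=b=0$, so
$(\Xs,\Ys)$ is the unique optimal solution.

Now let $a_t,b_t$ be the values of $a,b$ at $(\bX_t,\bY_t)$, and let
$a_0=\nrm{\bX_0-\Xs}$. The sparse update gives
$b_t=\nrm{\bS\circ(\bX_{t-1}-\Xs)}\le a_{t-1}$. The low-rank update gives
$f(\bX_t,\bY_t)\le f(\Xs,\bY_t)$, which by the equality case of \eqref{eq:key}
reads $(1+\mu)\Delta_t\le b_t^2$. Comparing this with the middle expression in
\eqref{eq:key}, we find $a_t^2\le q\,a_tb_t$. Hence
\[
a_t/q\le b_t\le a_{t-1},
\]
which is the first claim. Finally, substitute $b_t-a_t\ge(1/q-1)a_t\ge0$ into
the last expression in \eqref{eq:key}. Since $(2/q-1)+(1/q-1)^2=1/q^2$, we get
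\begin{equation}\label{eq:chain}
a_t^2/q^2\ \le\ (1+\mu)\Delta_t\ \le\ b_t^2\ \le\ a_{t-1}^2.
\end{equation}
Therefore $(1+\mu)\Delta_{t+1}\le a_t^2\le q^2(1+\mu)\Delta_t$.
\end{proof}

\section{Comparison With the Rate of Bertsimas, Cory-Wright and Johnson}
\label{sec:rate}

In this section, we show that the constant in \eqref{eq:printed} had to be
changed. Section \ref{ssec:deficient} gives a counterexample with
$\Rank(\Xs)<k_0$. Section \ref{ssec:asymptotic} determines the worst-case
asymptotic rate and, in doing so, gives counterexamples with $\Rank(\Xs)=k_0$.

\subsection{A Rank-Deficient Counterexample}\label{ssec:deficient}

\begin{proposition}\label{prop:counter}
There is an instance that satisfies \eqref{eq:hyp} with $\Rank(\Xs)<k_0$, and
on which AM started from $\bX_0=\bm{0}$ has $\Delta_2>r\Delta_1$.
\end{proposition}

\begin{proof}
Take $n=4$, $k_0=3$ and $\lambda=\mu=\frac12$, so that $\rho=\frac49$ and
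$r=\frac27$. Let $\bS$ be the $4\times4$ identity. With $\bE$ and $\Id$ of size
$3\times3$, set
\[
\bD=10\oplus(9\bE+6\Id),\qquad \Xs=4\oplus6\bE,\qquad \Ys=4\oplus6\Id.
\]
Then $\Ys=\frac23\bS\circ(\bD-\Xs)$, and $\Xs=\frac23(\bD-\Ys)$ has rank $2$.
This pair is a fixed point with $\gamma=0<1-2\rho$, so it is optimal by Theorem
\ref{thm:main}. For any $\bY$, if $s_1\ge\dots\ge s_4$ are the singular values
of $\bD-\bY$, then
\begin{equation}\label{eq:value}
\min_{\bX\in\mathcal{V}}f(\bX,\bY)
=\tfrac13(s_1^2+s_2^2+s_3^2)+s_4^2+\tfrac12\nrm{\bY}^2.
\end{equation}
The first iterates are
\[
\bY_1=\tfrac{20}{3}\oplus10\Id,\qquad
\bX_1=0\oplus\big(6\bE-\tfrac83\Id\big),\qquad
\bY_2=\tfrac{20}{3}\oplus\tfrac{70}{9}\Id.
\]
For $\bY=\Ys,\bY_1,\bY_2$, the singular values of $\bD-\bY$ are, respectively,
\[
(27,6,0,0),\qquad \big(23,4,4,\tfrac{10}{3}\big),\qquad
\big(\tfrac{227}{9},\tfrac{10}{3},\tfrac{16}{9},\tfrac{16}{9}\big),
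\]
and \eqref{eq:value} equals $317$, $\frac{1111}{3}$ and $\frac{80903}{243}$.
Thus $\Delta_1=\frac{160}{3}$ and $\Delta_2=\frac{3872}{243}$, so
$\Delta_2/\Delta_1=\frac{121}{405}>\frac27$.
\end{proof}

\subsection{The Worst-Case Asymptotic Rate}\label{ssec:asymptotic}

When $\Rank(\Xs)=k_0$, the failure of \eqref{eq:printed} need not be confined
to the first few steps. The next result, proved in Appendix \ref{sec:app},
makes this precise.

\begin{proposition}\label{prop:asymptotic}
Let $\lambda,\mu>0$ satisfy $\rho<\frac12$.
\begin{enumerate}
\item Under the hypothesis of Theorem \ref{thm:main},
$\limsup_{t}\Delta_t^{1/t}\le\rho^2/(1-\gamma)^2=q^2/4$.
\item For each $c\in[0,1-2\rho)$, there are $2\times2$ instances, indexed by
small $\varepsilon>0$, that satisfy \eqref{eq:hyp} with $\Rank(\Xs)=k_0=1$ and
have the following property. For AM started from $\bX_0=\bm{0}$,
\[
\gamma\to c\qquad\text{and}\qquad
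\lim_{t\to\infty}\Delta_t^{1/t}\to\frac{\rho^2}{(1-c)^2}
\qquad\text{as }\varepsilon\to0.
\]
\end{enumerate}
\end{proposition}

For example, $\lambda=\mu=2$ and $c=\frac23$ give a rate approaching $\frac19$,
whereas $r=\frac1{17}$. In general, letting $c$ approach $1-2\rho$ gives rates
approaching $\frac14$. Consequently, \eqref{eq:printed} fails at infinitely many
steps on some instance whenever $(1+\lambda)(1+\mu)>\frac52$. On the other
hand, the first part shows that $r$ remains valid as an asymptotic rate when
$\Rank(\Xs)<k_0$, because then $q^2/4=\rho^2\le r$.

\section{Conclusion}

We proved that alternating minimization converges linearly to the unique
solution of \eqref{opt:main} under the hypotheses of \citet{BCJ}, using the
Eckart--Young theorem and one quadratic expansion. We also showed that the
per-step constant in their statement is incorrect, and replaced it by $q^2$.
Their branch-and-bound analysis uses the theorem only for global optimality, so
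the change of constant does not affect it. The best per-step constant lies
between $q^2/4$ and $q^2$, and we leave its exact value open.

\begin{thebibliography}{9}

\bibitem[Barber and Ha(2018)]{BH}
Rina Foygel Barber and Wooseok Ha.
\newblock Gradient descent with non-convex constraints: local concavity
determines convergence.
\newblock \emph{Information and Inference}, 7(4):755--806, 2018.

\bibitem[Bertsimas et~al.(2023)]{BCJ}
Dimitris Bertsimas, Ryan Cory-Wright, and Nicholas A.~G. Johnson.
\newblock Sparse plus low rank matrix decomposition: A discrete optimization
approach.
\newblock \emph{Journal of Machine Learning Research}, 24, 2023.
arXiv:2109.12701.

\bibitem[Eckart and Young(1936)]{EY}
Carl Eckart and Gale Young.
\newblock The approximation of one matrix by another of lower rank.
\newblock \emph{Psychometrika}, 1(3):211--218, 1936.

\bibitem[Federer(1959)]{Federer}
Herbert Federer.
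\newblock Curvature measures.
\newblock \emph{Transactions of the American Mathematical Society},
93(3):418--491, 1959.

\bibitem[Ha and Barber(2017)]{HB}
Wooseok Ha and Rina Foygel Barber.
\newblock Alternating minimization and alternating descent over nonconvex sets.
\newblock arXiv:1709.04451, 2017.

\bibitem[Ha et~al.(2020)]{HLB}
Wooseok Ha, Haoyang Liu, and Rina Foygel Barber.
\newblock An equivalence between critical points for rank constraints versus
low-rank factorizations.
\newblock \emph{SIAM Journal on Optimization}, 30(4):2927--2955, 2020.

\bibitem[Jain et~al.(2010)]{JMD}
Prateek Jain, Raghu Meka, and Inderjit~S. Dhillon.
\newblock Guaranteed rank minimization via singular value projection.
\newblock \emph{Advances in Neural Information Processing Systems}, 23, 2010.

\bibitem[Zhang et~al.(2021)]{ZBL}
Haixiang Zhang, Yingjie Bi, and Javad Lavaei.
\newblock General low-rank matrix optimization: Geometric analysis and sharper
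bounds.
\newblock arXiv:2104.10356, 2021.

\bibitem[Zhang(2024)]{Zhang}
Teng Zhang.
\newblock Critical-point characterization of rank-constrained optimization and
global convergence of projected gradient descent.
\newblock arXiv:2403.02704, revised version; first posted 2024.

\end{thebibliography}

\appendix

\section{Proof of Proposition \ref{prop:asymptotic}}\label{sec:app}

We keep the notation $a_t,b_t$ from the proof of Theorem \ref{thm:main}, and
write $\bM_t=(\bD-\bY_t)/(1+\lambda)$. Thus $\bX_t$ is a best rank-$k_0$
approximation of $\bM_t$, and $\nrm{\bM_t-\Dt}=\rho b_t$.

\begin{proof}[Proof of the first part]
By Theorem \ref{thm:main}, $\bM_t\to\Dt$. Let $\bR_t=\bM_t-\bX_t$, so that
$\bX_t-\Xs=(\bM_t-\Dt)+(\Dt-\Xs)-\bR_t$. Taking the inner product with
$\bX_t-\Xs$ and using Lemma \ref{lem:EY}, we obtain
\[
a_t^2\le\rho\,a_{t-1}a_t+\frac{\gamma}{2}a_t^2+e_t,\qquad\text{where }\
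e_t=\langle\bR_t,\Xs-\bX_t\rangle.
\]
It suffices to show that $e_t\le(\gamma/2+o(1))a_t^2$. Indeed, this gives
$a_t\le(\rho/(1-\gamma)+o(1))a_{t-1}$, and \eqref{eq:chain} then yields the
result.

Let $j=\Rank(\Xs)$. If $j=k_0$, then $\gamma_{k_0}(\bM_t)\to\gamma$, and the
bound on $e_t$ is Lemma \ref{lem:EY} applied to $\bM_t$. If $j=0$, then
$e_t=-\langle\bR_t,\bX_t\rangle=0$. If $0<j<k_0$, then $\Dt=\Xs$. Take an SVD of
$\bM_t$ whose first $k_0$ terms sum to $\bX_t$, and let $\bZ_t$ be the sum of
its first $j$ terms. Then $\bZ_t$ is a best rank-$j$ approximation of $\bX_t$,
so $\nrm{\bX_t-\bZ_t}\le a_t$ and $\nrm{\Xs-\bZ_t}\le2a_t$. It is also a best
rank-$j$ approximation of $\bZ_t+\bR_t$, and
$\langle\bR_t,\bX_t-\bZ_t\rangle=0$. Lemma \ref{lem:EY} therefore gives
\[
e_t=\langle\bR_t,\Xs-\bZ_t\rangle
\le\frac{2\sigma_{k_0+1}(\bM_t)}{\sigma_j(\bM_t)}\,a_t^2=o(1)\,a_t^2.
\qedhere
\]
\end{proof}

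\begin{proof}[Proof of the second part]
Define
\[
\bM(w)=\begin{pmatrix}1&w\\w&c\end{pmatrix},\qquad
\bS=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad
\bD=(1+\lambda)\,\bM\Big(\frac{1+\mu}{\mu}\,\varepsilon\Big).
\]
The eigenvalues of $\bM(w)$ are $(1+c\pm s)/2$, where
$s=\sqrt{(1-c)^2+4w^2}$. The larger one is strictly dominant in absolute value,
and its spectral projector has off-diagonal entries $w/s$. Hence the best
rank-one approximation of $\bM(w)$ is unique, with off-diagonal entries
\[
h(w)=\frac w2\bigg(1+\frac{1+c}{\sqrt{(1-c)^2+4w^2}}\bigg).
\]
The function $h$ is smooth and strictly increasing, with $h'(0)=1/(1-c)$ and
$h(w)\le w/(1-c)$ for $w\ge0$.

By the formulas of Section \ref{ssec:sub}, AM started from $\bm{0}$ has
$\bM_t=\bM(w_t)$, where
\[
w_1=\varepsilon,\qquad w_{t+1}=\varepsilon+\rho\,h(w_t).
\]
This sequence is strictly increasing, and it is bounded by $2\varepsilon$
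because $\rho/(1-c)<\frac12$. Its limit $w^\star$ satisfies
$w^\star=\varepsilon+\rho h(w^\star)$, and so determines a fixed point
$(\Xs,\Ys)$ with $\Dt=\bM(w^\star)$ and $\Rank(\Xs)=1$. As $\varepsilon\to0$,
we have $w^\star\to0$ and $\gamma\to c<1-2\rho$. For small $\varepsilon$,
Theorem \ref{thm:main} thus shows that this fixed point is the optimum, and
\eqref{eq:hyp} holds.

Finally, $b_t=\sqrt2\,(w^\star-w_t)/\rho>0$, so
$b_{t+1}/b_t\to\rho h'(w^\star)$. By \eqref{eq:chain},
$b_{t+1}^2\le(1+\mu)\Delta_t\le b_t^2$. It follows that
$\lim_t\Delta_t^{1/t}=(\rho h'(w^\star))^2$, which tends to $\rho^2/(1-c)^2$ as
$\varepsilon\to0$.
\end{proof}

\end{document}
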